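# The Number of Projections Needed to Estimate High-Dimensional Matrix-Variate Factor Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative estimators of matrix-variate factor models multiply the series by a few row or column vectors and use the results to choose the next vectors. This paper determines how many such projections are needed. Suppose that the factor orders are fixed, both dimensions are of order $p$, the factors have strength $\lambda\ge1$, and the sample size is $T\ge p$. Put $m_*=p^{3/2}/(\lambda^2\sqrt T)$. In a Gaussian model, every procedure that uses $o(m_*)$ projections, however adaptively chosen, returns spaces asymptotically orthogonal to the loading spaces. Conversely, if $p=o(T)$, then $O(\max\{m_*,1\})$ projections attain the optimal full-data rate $\sqrt{p/T}/\lambda$. The converse assumes Gaussian white noise, a nonsingular lag-one factor autocovariance, and factor loadings separated from those of the diverging noise. The diverging noise may have any size. The procedure is not claimed to be computationally efficient. As a consequence, the iterative method of Gao and Tsay, run for $o(m_*)$ passes from random starts, can be inconsistent where its stated error bound tends to zero.

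**Keywords:** Adaptive Projection, Factor Model, Lower Bound, Matrix Time Series, Weak Factors

## 1 Introduction

Many economic and environmental data sets record a whole table at each date, such as returns sorted by two firm characteristics or measurements on a spatial grid. The matrix-variate factor model of Wang et al. (2019) summarizes such data by a small matrix of factors and two loading spaces. A successful way to estimate one loading space is to project the data on an estimate of the other, which removes most of the noise. Yu et al. (2022), He et al. (2023) and Han et al. (2024) all build on this idea.

Gao and Tsay (2023) apply it to the model
$$
Y_t=L_1F_tR_1'+L_2\xi_tR_2'+\eta_t,\qquad t=1,\dots,T. \tag{1.1}
$$
Here $Y_t$ is $p_1\times p_2$, the factor $F_t$ is serially dependent, $L_2\xi_tR_2'$ is a low-rank white noise of diverging size, and $\eta_t$ is a white noise with bounded covariance. Their algorithm alternates between row and column projections. Its distinctive feature is that it does not start from a consistent estimator. They allow any starting matrix that is not orthogonal to the back loading space, suggest choosing it from several random candidates, and recommend about two passes. This raises the question of how much can be learned from a few projections if each is chosen as well as possible.

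A rough calculation suggests the answer. Let $p_1\asymp p_2\asymp p$, and let $\lambda$ be the size of the common component. A random $m$-dimensional subspace retains a fraction $m/p$ of the squared length of a loading vector. The best direction in that subspace therefore carries a signal of variance $\lambda^2m/p$. A covariance spike becomes visible at the level $\sqrt{p/T}$ (Baik et al., 2005), and the two quantities agree when $m$ equals
$$
m_*=\frac{p^{3/2}}{\lambda^2\sqrt T}. \tag{1.2}
$$
One would expect adaptive projections to do much better, since the purpose of iterating is to amplify a small initial overlap. We prove that they save at most a constant factor.

There are three results, all for fixed factor orders and $\lambda\ge1$. Firstly, in a Gaussian model with $T\ge p$, no procedure with $o(m_*)$ projections attains a nonvanishing overlap with either loading space. This remains true if an oracle picks the best of $e^{o(m_*)}$ runs. Secondly, the bound is sharp. When $p=o(T)$, a procedure with $O(\max\{m_*,1\})$ projections attains the optimal full-data rate under Assumptions 1–4 below, which require Gaussian noise, separated loadings and nondegenerate factor dynamics. The error thus falls from nearly its largest possible value to its smallest possible order when the number of projections grows by a constant factor. Thirdly, we give models that satisfy the assumptions of Gao and Tsay (2023) and on which their randomly started algorithm fails.

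The closest earlier results are of three kinds.

- Han et al. (2024) give statistical lower bounds and conditional computational lower bounds for tensor factor models. These concern the signal strength needed with the full data, and do not limit the number of projections.
- Random starts have been analyzed for particular algorithms in spiked tensor models (Montanari and Richard, 2014; Ben Arous et al., 2020; Wu and Zhou, 2024). When $T=p$ and the orders are one, $m_*\asymp1$ is the threshold for power iteration, up to logarithms. Our bound covers every algorithm based on projections.
- Lower bounds for adaptive algorithms are known for matrix-vector products (Simchowitz et al., 2018), ridge bandits (Rajaraman et al., 2023), and tensor contractions that return a vector (arXiv:2612.43030, Corollary 7.2). A projection of a time series instead returns a whole $p\times T$ matrix.

The last difference matters for the proof. Below the threshold, a single random projection already carries Kullback–Leibler information of order $T(\lambda^2/p)^2=p/m_*^2$. This diverges when $m_*=o(\sqrt p)$, so we cannot argue that little information has been collected. We show instead that the information does not point in any direction. Once the overlaps of past projections with the loadings are frozen, the posterior density is even and nearly Gaussian. An exact change of variables then returns to the adaptive experiment without a logarithmic loss.

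Section 2 defines the procedures, Section 3 states the bounds, Section 4 gives the example, and Section 5 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. The column space of $H$ is $\mathcal M(H)$, and $\Pi_H$ is the orthogonal projector onto it. For two matrices of the same rank $d$,
$$
D(H_1,H_2)=\{1-d^{-1}\operatorname{tr}(\Pi_{H_1}\Pi_{H_2})\}^{1/2}.
$$
This equals 0 for equal column spaces and 1 for orthogonal ones.

## 2 Models and Methodology

### 2.1 Setting

Put $L_1=\sqrt\lambda A$ and $R_1=\sqrt\lambda P$, so that
$$
Y_t=\lambda AF_tP'+L_2\xi_tR_2'+\eta_t. \tag{2.1}
$$
The matrices $A\in\mathbb R^{p_1\times r_1}$ and $P\in\mathbb R^{p_2\times r_2}$ have singular values of order one, and $\xi_t$ is $k_1\times k_2$. Let $p=\max(p_1,p_2)$, $r=r_1+r_2$ and $f_t=\operatorname{vec}(F_t)$. The columns of $B_2$ and $Q_2$ are orthonormal bases of $\mathcal M(L_2)^\perp$ and $\mathcal M(R_2)^\perp$. In the notation of Gao and Tsay (2023), $\lambda\asymp p^{1-\delta_1}$ and $\|L_2\|\|R_2\|\asymp p^{1-\delta_2}$. Hence $m_*\asymp p^{2\delta_1-1/2}T^{-1/2}$.

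A *projection* is a series $(Y_tv)_{t\le T}$ or $(Y_t'u)_{t\le T}$, with the same vector at all dates. An *$m$-projection procedure* requests at most $m$ projections, one after another. It then reports semi-orthogonal matrices $\hat A$ and $\hat P$ with $r_1$ and $r_2$ columns. Each request, and the report, may be any measurable function of the earlier answers and an independent random seed. Computing time and memory are unrestricted.

### 2.2 Estimation

We now describe a procedure that matches the lower bound.

#### 2.2.1 The Whitest Complement

For a pair $w=(u,v)$ of nonzero vectors, put $y_t(w)=u'Y_tv$ and
$$
\hat s(w)^2=\|u\|^2\|v\|^2+\frac1T\sum_{t=1}^Ty_t(w)^2,\qquad
\hat\gamma(w,\tilde w)=\frac1T\sum_{t=2}^Ty_t(w)y_{t-1}(\tilde w).
$$
Given a subspace $\mathcal V\subset\mathbb R^{p_2}$, let $\operatorname{Front}(\mathcal V)$ be a semi-orthogonal $p_1\times r_1$ matrix $U$ that minimizes
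$$
\Psi(U)=\sup\left\{\frac{|\hat\gamma(w,\tilde w)|}{\hat s(w)\hat s(\tilde w)}:\ U'u=0,\ \ \tilde u\in\mathbb R^{p_1},\ \ v,\tilde v\in\mathcal V\right\}. \tag{2.2}
$$
A minimizer exists by continuity and compactness, and it can be computed from $\dim\mathcal V$ projections. For $\mathcal U\subset\mathbb R^{p_1}$, define $\operatorname{Back}(\mathcal U)$ in the same way from the transposed series. The idea of searching for a white complement is due to Pan and Yao (2008). Qiao et al. (2025) give a related rescaling of autocovariances by covariances.

#### 2.2.2 Enlarging a Projection Space

A projection on an estimated loading space may retain much of the diverging noise. We therefore add a few directions with which that noise can be cancelled. Given a semi-orthogonal $p_1\times r_1$ matrix $U_0$, let $V_1$ hold the leading $r_2+k_2$ eigenvectors of $\sum_tY_t'U_0U_0'Y_t$. Let $U_1$ hold the leading $r_1+k_1$ eigenvectors of $\sum_tY_tV_1V_1'Y_t'$. Define $\operatorname{Enl}(U_0)=\mathcal M([U_0,U_1])$. A back loading estimate is enlarged in the same way after transposition.

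#### 2.2.3 The Procedure

1. Draw a $p_2\times m_0$ standard Gaussian matrix $\Omega$, and set $\hat A_0=\operatorname{Front}(\mathcal M(\Omega))$.
2. Set $\hat P=\operatorname{Back}(\operatorname{Enl}(\hat A_0))$.
3. Set $\hat A=\operatorname{Front}(\operatorname{Enl}(\hat P))$.

This uses at most $m_0+3r+2(k_1+k_2)$ projections.

## 3 Theoretical Properties

Fix $b\ge1$. All constants $c,C,c_1,C_1,\dots$ are positive and depend only on $b$ and the orders $r_1,r_2,k_1,k_2$. Unnumbered constants may change from line to line.

**Assumption 1.** The orders are fixed and known, $\min(p_1,p_2)\ge p/b$, $T\ge p$ and $\lambda\ge1$.

**Assumption 2.** $\|A\|\le b$, $\|P\|\le b$, $\sigma_{\min}(B_2'A)\ge1/b$ and $\sigma_{\min}(Q_2'P)\ge1/b$.

**Assumption 3.** The event
$$
\mathcal F=\Big\{\frac1T\sum_{t=1}^T\|f_t\|^2\le b,\ \ \sigma_{\min}(\hat\Gamma_1)\ge\frac1b\Big\},\qquad \hat\Gamma_1=\frac1T\sum_{t=2}^Tf_tf_{t-1}',
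$$
has probability at least $9/10$.

**Assumption 4.** The processes $\{F_t\}$, $\{\xi_t\}$ and $\{\eta_t\}$ are independent. Each of the last two is i.i.d. centered Gaussian, with $b^{-1}I\preceq\operatorname{Cov}(\operatorname{vec}\xi_t)\preceq bI$ and $\operatorname{Cov}(\operatorname{vec}\eta_t)\preceq bI$.

The separation in Assumption 2 corresponds to Assumption 5(ii) of Gao and Tsay (2023). It does not restrict the sizes of $L_2$ and $R_2$. For a centered stationary ergodic factor with finite variance and nonsingular lag-one autocovariance, $\Pr(\mathcal F)\to1$ when $b$ is large enough. The covariances in Assumption 4 are unknown and need not have a Kronecker form.

The lower bound holds in the following *Gaussian design*.

- The entries of $A$ and $P$ are i.i.d. $N(0,1/p)$.
- The $r_1r_2$ entry series of $(F_t)_{t\le T}$ are independent $N(0,\Gamma)$ vectors, for some $\Gamma\preceq I_T$.
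- All entries of $\eta_1,\dots,\eta_T$ are i.i.d. $N(0,1)$.
- The triple $(L_2,R_2,\{\xi_t\})$ is arbitrary and may be known to the procedure.

These four parts are independent. One admissible factor process is the stationary autoregression
$$
F_t=\tfrac12F_{t-1}+\tfrac12e_t, \tag{3.1}
$$
where $e_t$ has i.i.d. standard normal entries.

**Theorem 1.** *Let Assumption 1 hold in the Gaussian design. Consider any $\ell\ge1$ procedures, each using at most $m$ projections. Let $(\hat A,\hat P)$ be one of their reports, selected by any rule, even one that uses the full data and the true loadings. There are constants $c_1,C_1,C$ such that, whenever*
$$
C_1(m+1+\log\ell)\le K\le c_1m_*,
$$
*we have*
$$
\Pr\Big[\min\{D(\hat A,A)^2,\,D(\hat P,P)^2\}\ge1-\frac{4bK}{p}\Big]\ge1-Ce^{-K/32}. \tag{3.2}
$$

**Remark 1.** (i) Assumption 1 gives $m_*\le p$. If $m+1+\log\ell=o(m_*)$, the choice $K=\{(m+1+\log\ell)m_*\}^{1/2}$ shows that both discrepancies tend to one in probability.

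(ii) If $m$ and $\ell$ are bounded and $m_*\to\infty$, then $1-D^2=O_p(1/p)$. This is the order achieved by guessing a subspace at random.

(iii) The theorem applies to iterations based on covariances, autocovariances, least squares or any other criterion. It does not apply to an iteration started at an estimator computed from all the data, since such a start already uses of order $p$ projections.

**Theorem 2.** *Let Assumptions 1–4 hold. There are constants $C_2,C$ such that, if $T\ge C_2p$ and $C_2\max(m_*,1)\le m_0\le p$, the procedure of Section 2.2.3 satisfies*
$$
\max\{D(\hat A,A),\,D(\hat P,P)\}\le\frac C\lambda\sqrt{\frac pT} \tag{3.3}
$$
*with probability at least $\Pr(\mathcal F)-Ce^{-m_0/32}$.*

**Remark 2.** The rate in (3.3) is the full-data minimax rate found by Han et al. (2024) for bounded noise. The point of Theorem 2 is the number of projections with which it is reached.

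In the Gaussian design, optimality of the rate can be seen directly. Reveal the full data together with $P$, the factors and the diverging noise. The posterior rows of $A$ are then independent Gaussian vectors with precision $pI+\lambda^2\sum_tF_tP'PF_t'$. This is at most $C\lambda^2TI$ with probability tending to one. The posterior distance of the first column of $A$ from any given $r_1$-dimensional space is then stochastically at least $c(\lambda^2T)^{-1/2}\chi_{p_1-r_1}$. Since $\|A\|\le C$ with probability tending to one, so is $D(\hat A,A)\ge c\sqrt{p/T}/\lambda$, for every estimator.

Let $\mathfrak m$ be the least $m$ for which some $m$-projection procedure makes both discrepancies at most $1/2$, with probability at least $3/4$, in every model that satisfies Assumptions 1–4 with the given $p_1,p_2,T,\lambda$.

**Corollary 1.** *Let $b\ge7r_1r_2$. If $p\to\infty$ and $p=o(T)$, then*
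$$
\mathfrak m\asymp\max\Big\{1,\ \frac{p^{3/2}}{\lambda^2\sqrt T}\Big\}.
$$

In this range, a bounded number of projections therefore suffices if and only if $p^{4\delta_1-1}=O(T)$. The noise exponent $\delta_2$ does not enter.

## 4 An Example

Let $p_1=p_2=p$, let all four orders equal one, and let $\delta_1,\delta_2\in(1/2,1)$. Take $\lambda=p^{1-\delta_1}$ and
$$
T=\lceil p^\kappa\rceil,\qquad \max(1,\,4\delta_1-2)<\kappa<4\delta_1-1. \tag{4.1}
$$
Then $m_*\to\infty$. The error bound stated in Theorem 1 of Gao and Tsay (2023) is $p^{2\delta_1-1}T^{-1/2}=m_*/\sqrt p$, which tends to zero.

**Proposition 1.** *In this setting, run Algorithm 1 of Gao and Tsay (2023) with the true orders for at most $s_0\ge1$ passes. Choose its start by their rule from $\ell$ independent uniformly distributed unit vectors, where $s_0+\log\ell=o(m_*)$. There is a sequence of models with nonrandom loadings, satisfying their Assumptions 1–5, for which $D(\hat A,A)\to1$ and $D(\hat P,P)\to1$ in probability.*

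For instance, take $\delta_1=3/4$ and $T\asymp p^{3/2}$. Their stated rate is $p^{-1/4}$, yet $o(p^{1/4})$ passes leave the estimates asymptotically orthogonal to the truth. By Theorem 2, $O(p^{1/4})$ projections give error $O_p(p^{-1/2})$.

The disagreement comes from Lemma 4 of their supplement. Its eigenvalue bound needs the overlap between the start and the loading space to stay bounded away from zero, whereas a random start has overlap of order $p^{-1/2}$. Proposition 1 says nothing against their theorem under this additional condition. Theorem 1 shows that no other way of choosing or processing the projections can dispense with it. Their simulations with random starts use $\delta_1=0$, where $m_*$ is far below one.

## 5 Concluding Remarks

For long series with fixed factor orders, and under the assumptions above, the number of projections needed to estimate the loading spaces is of order $\max\{1,m_*\}$. Adaptivity cannot reduce this order. Once a rough estimate is available, however, a bounded number of adaptive projections gives the full-data rate.

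Two questions remain. For $T<p$, extending the series to length $p$ gives Theorem 1 with $p/\lambda^2$ in place of $m_*$, but we do not claim that this is sharp. Also, (2.2) is a nonconvex problem, and polynomial-time procedures may need more than $m_*$ projections.

## Appendix: Proofs

We use three standard facts.

**(F1)** A marginal of a log-concave function is log-concave (Prékopa, 1973).

**(F2)** An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$. For $n\ge d$, its least singular value is at least $\sqrt n-\sqrt d-x$ with the same probability bound (Davidson and Szarek, 2001). In particular, if $n\ge16d$, the least singular value is at least $\sqrt n/2$ with probability at least $1-e^{-n/32}$.

**(F3)** Let $S$ be a sum of at most $T$ independent terms, each a centered product of two mean-zero jointly Gaussian variables with bounded variances. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
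$$
\Pr(|S|>x)\le4\exp\{-c\min(x^2/T,\,x)\}. \tag{A.1}
$$
The same bound holds for the total of two such sums, and for a centered Gaussian variable with variance at most $CT$.

**Lemma 1.** *Let $T\ge p$. Let $S$ be a random multilinear form in at most six vectors, each of dimension at most $Cp$. Suppose that (A.1) holds for all fixed unit arguments. Then, with probability at least $1-4e^{-p}$, we have $|S|\le C'\sqrt{pT}$ for all unit arguments.*

**Proof.** The unit sphere of $\mathbb R^d$ has a $1/12$-net with at most $25^d$ points. Replacing the arguments one at a time shows that $\sup|S|$ is at most twice the maximum over the product of the nets. That product has at most $e^{C''p}$ points. Apply (A.1) and a union bound with $x$ a large multiple of $\sqrt{pT}$, noting that $\sqrt{pT}\ge p$. $\square$

### A.1 The Lower Bound

Put $n=m+r$, $\tau=2\sqrt r$ and $z=(\operatorname{vec}A,\operatorname{vec}P)\in\mathbb R^\nu$, where $\nu\le rp$. Let $\pi$ be the $N(0,I_\nu/p)$ density of $z$. We take $C_1\ge32r^2$ and $c_1\le1/b$. The hypothesis of Theorem 1 then gives
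$$
32nr\le K\le\min(p_1,p_2),\qquad \log\ell\le K/32. \tag{A.2}
$$

Consider the following *sequential experiment* with $n$ rounds. The factors have i.i.d. standard normal entries, also over time. In round $j$, unit vectors $u_j\perp u_1,\dots,u_{j-1}$ and $v_j\perp v_1,\dots,v_{j-1}$ are chosen as measurable functions of the past observations. One then observes
$$
Z_{j,t}=\begin{pmatrix}\lambda AF_tP'v_j\\ \lambda PF_t'A'u_j\end{pmatrix}+N_{j,t},\qquad t\le T, \tag{A.3}
$$
where the $N_{j,t}$ are i.i.d. $N(0,I_{p_1+p_2})$, independent of the loadings and factors. Define the overlaps $g_j=(A'u_j,P'v_j)\in\mathbb R^r$ and $g_{1:k}=(g_1,\dots,g_k)$.

The next lemma reduces the problem to this experiment. Orthogonalizing the requests and appending the report to them are devices of Simchowitz et al. (2018).

**Lemma 2.** *Suppose that $\Pr(\|g_{1:n}\|^2>K/p)\le\beta$ for every strategy in the sequential experiment. Then every $m$-projection procedure in the Gaussian design satisfies*
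$$
\Pr(\|\hat A'A\|_F^2+\|\hat P'P\|_F^2>K/p)\le\beta.
$$

**Proof.** Let $Y_t^0=\lambda AF_t^0P'+\eta_t^0$, where $F_t^0$, $\eta_t^0$ and a further sequence $\eta_t^1$ have i.i.d. standard normal entries. The series
$$
\sum_s(\Gamma^{1/2})_{ts}Y_s^0+\sum_s\{(I-\Gamma)^{1/2}\}_{ts}\eta_s^1+L_2\xi_tR_2'
$$
follows the Gaussian design. Each of its projections can be computed from the same projection of $Y^0$ and from variables independent of $(z,Y^0)$. We condition on those variables and on the seed. It then suffices to treat deterministic procedures applied to $Y=Y^0$.

In round $j\le m$, orthonormalize the requested vector against the earlier vectors on its side. If it lies in their span, use any new orthogonal unit vector. Supply any new orthogonal unit vector on the other side, and reveal both $(Y_tv_j)_t$ and $(Y_t'u_j)_t$. The original request is answered by linearity. In the last $r$ rounds, request the columns of $\hat A$ and $\hat P$ in the same way. Then
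$$
\|\hat A'A\|_F^2+\|\hat P'P\|_F^2\le\|g_{1:n}\|^2.
$$

It remains to replace the answers by (A.3). Let $\Pi_j^u$ and $\Pi_j^v$ project on the orthogonal complements of $u_1,\dots,u_j$ and $v_1,\dots,v_j$. The answers in round $j$ are determined by the earlier answers together with
$$
\Pi_{j-1}^uY_tv_j\quad\text{and}\quad\Pi_j^vY_t'u_j,\qquad t\le T. \tag{A.4}
$$
Given $z$, the factors and the earlier answers, the blocks $\Pi_{j-1}^u\eta_t\Pi_{j-1}^v$ are independent standard Gaussian matrices on the corresponding subspaces. This follows by induction, because such a block splits orthogonally into the two noise terms of (A.4) and the next block $\Pi_j^u\eta_t\Pi_j^v$. Hence (A.4) has the same conditional law as the two parts of $Z_{j,t}$ multiplied by $\Pi_{j-1}^u$ and $\Pi_j^v$. The procedure can therefore be simulated in the sequential experiment. $\square$

We now treat the overlaps as a free parameter. For $g=(\alpha_j,\gamma_j)_{j\le k}\in\mathbb R^{kr}$, define a matrix $X(g,z)$ with $r_1r_2$ columns by
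$$
X(g,z)\operatorname{vec}F=(AF\gamma_j,\ PF'\alpha_j)_{j\le k}.
$$
It is bilinear in $(g,z)$, and $\|X(g,z)\|\le\|g\|\|z\|$. Stacking the first $k$ rounds of (A.3) gives
$$
Z_t=\lambda X(g_{1:k},z)f_t+N_t.
$$
Write $Z^{(k)}=(Z_1,\dots,Z_T)$. Let $\varphi_{g,z}$ be the joint density of $T$ independent $N(0,I+\lambda^2X(g,z)X(g,z)')$ vectors. For fixed $g$, it is an even function of $z$.

Call a pair $(g,Z)$ *regular* if
$$
\|\nabla_z^2\log\varphi_{g,z}(Z)\|\le p/2\qquad\text{for all }\|z\|\le2\tau,
$$
where $g$ and $Z$ are held fixed in the derivative. For $k=0$ we put $\varphi=1$, so the empty pair is regular. Letting the curvature of the prior dominate a random Hessian is familiar from spin glasses at high temperature (Gheissari and Jagannath, 2019). Log-concave posteriors also appear in the optimization lower bounds of Zhang et al. (2026).

**Lemma 3.** *If $c_1$ is small enough, there is an event $\mathcal E_0$ of probability at least $1-Ce^{-p}$ on which $\|z\|\le\tau$ and the following holds. For every $k\le n$ with $\|g_{1:k}\|^2\le K/p$, the pair $(g_{1:k},Z^{(k)})$ is regular.*

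**Proof.** We first bound the Hessian for an arbitrary pair $(g,Z)$ with $\sigma:=\lambda\|g\|\le1$. Put
$$
\Delta=\sum_t(Z_tZ_t'-I),\qquad
\mathcal X=\{X(g^\circ,z^\circ)x:\ \|g^\circ\|,\|z^\circ\|,\|x\|\le1\},\qquad
\omega=\sup_{a,\tilde a\in\mathcal X}|a'\Delta\tilde a|.
$$
With $X=X(g,z)$, let $G=\lambda^2X'X$ and $J=\lambda^2X'\Delta X$. The Woodbury identity gives, up to a term free of $z$,
$$
\log\varphi_{g,z}(Z)=\tfrac12\operatorname{tr}\{(I+G)^{-1}J\}+\tfrac T2\psi(G),\qquad
\psi(G)=\operatorname{tr}\{G(I+G)^{-1}\}-\log\det(I+G).
$$
Both $G$ and $J$ are quadratic in $z$ and have fixed size. Let a dot denote differentiation in $z$ along a unit direction. On $\|z\|\le2\tau$, the norms of $G,\dot G,\ddot G$ are at most $C\sigma^2$, and those of $J,\dot J,\ddot J$ are at most $C\sigma^2\omega$. Since $\|(I+G)^{-1}\|\le1$, the second derivative of the first term is at most $C\sigma^2\omega$ in absolute value.

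The first derivative of $\psi(G)$ is $-\operatorname{tr}\{G(I+G)^{-2}\dot G\}$. Every term of its second derivative therefore contains at least two factors from $G,\dot G,\ddot G$. It follows that
$$
\|\nabla_z^2\log\varphi_{g,z}(Z)\|\le C(\sigma^2\omega+\sigma^4T),\qquad\|z\|\le2\tau. \tag{A.5}
$$

Let $\mathcal E_0$ be the event that the true loadings satisfy $\|z\|\le\tau$, that $\sum_t\|f_t\|^2\le CT$, and that, for $k=n$ and all $a,\tilde a\in\mathcal X$,
$$
\Big|\sum_t\{(a'N_t)(\tilde a'N_t)-a'\tilde a\}\Big|\le C\sqrt{pT},\qquad
\Big\|\sum_t(a'N_t)f_t\Big\|\le C\sqrt{pT}.
$$
This event does not involve the strategy. The vector $a=X(g^\circ,z^\circ)x$ is trilinear in arguments of dimension at most $Cp$, and $\|a\|\le1$. Hence (F2), (F3) and Lemma 1 give $\Pr(\mathcal E_0)\ge1-Ce^{-p}$. Padding $g^\circ$ with zeros gives the same inequalities for every $k\le n$.

Now take $(g,Z)=(g_{1:k},Z^{(k)})$ with $\|g\|^2\le K/p$. Then
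$$
\sigma^2\le\lambda^2K/p\le c_1\sqrt{p/T}\le1.
$$
On $\mathcal E_0$ we have $a'Z_t=a'N_t+\theta'f_t$, where $\theta$ does not depend on $t$ and $\|\theta\|\le\sigma\tau$. Thus $\omega\le C(\sqrt{pT}+\sigma^2T)$. The right side of (A.5) is then at most $C(c_1+c_1^2)p$, which is below $p/2$ for small $c_1$. $\square$

**Lemma 4.** *Let $\Phi$ be an even $C^2$ function on $\mathbb R^\nu$ with $\frac p2I\preceq\nabla^2\Phi\preceq\frac{3p}2I$ on $\|z\|\le2\tau$. Let $O$ be a semi-orthogonal $\nu\times d$ matrix with $d<\nu$, and put*
$$
h(x)=\int_{O'y=0}e^{-\Phi(Ox+y)}\,1\{\|Ox+y\|\le\tau\}\,dy .
$$
*Let $\phi_d$ be the $N(0,\frac2{3p}I_d)$ density. Then, for every $x\in\mathbb R^d$,*
$$
h(x)\le2\phi_d(0)\,e^{-p\|x\|^2/4}\int_{\mathbb R^\nu}e^{-\Phi}.
$$

**Proof.** The integrand multiplied by $e^{p\|x\|^2/4}$ is even and log-concave in $(x,y)$. By (F1), $e^{p\|x\|^2/4}h(x)$ is even and log-concave, so it is largest at zero. Hence $h(x)\le h(0)e^{-p\|x\|^2/4}$.

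If $\|x\|\le\tau$ and $\|y\|\le\tau$, the upper Hessian bound gives
$$
\Phi(y+Ox)+\Phi(y-Ox)\le2\Phi(y)+\tfrac{3p}2\|x\|^2.
$$
By convexity of the exponential, the average of $e^{-\Phi(y\pm Ox)}$ is at least $e^{-\Phi(y)}e^{-3p\|x\|^2/4}$. Integrating over such $x$ and over such $y$ with $O'y=0$ yields
$$
\int e^{-\Phi}\ge\frac{h(0)}{\phi_d(0)}\int_{\|x\|\le\tau}\phi_d(x)\,dx.
$$
By Markov's inequality, the last integral is at least $1-2d/(3p\tau^2)\ge5/6$, because $d\le rp$ and $\tau^2=4r$. $\square$

**Proof of Theorem 1.** We work in the sequential experiment. For $0\le k<n$, define
$$
\mathcal B_k=\big\{\|z\|\le\tau,\ \ (g_{1:k},Z^{(k)})\text{ is regular},\ \ \|g_{1:k+1}\|^2>K/p\big\}.
$$
Suppose that $\mathcal E_0$ holds and $\|g_{1:n}\|^2>K/p$. By Lemma 3, $\mathcal B_k$ then occurs when $k+1$ is the first round in which the level $K/p$ is exceeded.

Fix $k$, and write $Z=Z^{(k)}$ and $d=(k+1)r$. The vectors of the first $k+1$ rounds are functions of $Z$ and are orthonormal on each side. Hence $g_{1:k+1}=O(Z)'z$ for a semi-orthogonal $\nu\times d$ matrix $O(Z)$. For $x\in\mathbb R^d$, let $x_-$ denote its first $kr$ coordinates.

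Given $z$ and the factors, multiply the conditional densities of the successive rounds. The resulting density of $Z$ is the standard normal density evaluated at the residuals $Z_t-\lambda X(g,z)f_t$, where $g=(O(Z)'z)_-$. For fixed $(z,Z)$, this $g$ does not involve the factors. Integrating them out shows that the joint density of $(z,Z)$ is
$$
\pi(z)\,\varphi_{g,z}(Z)\big|_{g=(O(Z)'z)_-}.
$$
For each $Z$, substitute $z=O(Z)x+y$ with $O(Z)'y=0$. This is an isometry, so
$$
\Pr(\mathcal B_k)=\int_{\|x\|^2>K/p}\int 1\{(x_-,Z)\text{ regular}\}
\left[\int_{O(Z)'y=0}\pi(z)\varphi_{x_-,z}(Z)\,1\{\|z\|\le\tau\}\,dy\right]dZ\,dx .
$$
For a regular pair $(x_-,Z)$, the function $\Phi(z)=-\log\{\pi(z)\varphi_{x_-,z}(Z)\}$ meets the conditions of Lemma 4. The bracket is therefore at most
$$
2\phi_d(0)\,e^{-p\|x\|^2/4}\int_{\mathbb R^\nu}\pi(z)\varphi_{x_-,z}(Z)\,dz .
$$
This bound no longer contains the adaptive matrix $O(Z)$. For fixed $x$, its last factor is a probability density in $Z$ and integrates to one. Consequently,
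$$
\Pr(\mathcal B_k)\le2\phi_d(0)\,e^{-K/8}\int_{\mathbb R^d}e^{-p\|x\|^2/8}\,dx=2\cdot6^{d/2}e^{-K/8}.
$$
By (A.2), $n6^{nr/2}\le e^{2nr}\le e^{K/16}$ and $K\le p$. Summing over $k$ gives
$$
\Pr(\|g_{1:n}\|^2>K/p)\le2e^{-K/16}+Ce^{-p}\le Ce^{-K/16}.
$$

Apply Lemma 2 and a union bound over the $\ell\le e^{K/32}$ procedures. With probability at least $1-Ce^{-K/32}$, all their reports satisfy $\|\hat A'A\|_F^2+\|\hat P'P\|_F^2\le K/p$. By (F2) and (A.2), $\sigma_{\min}(A)^2$ and $\sigma_{\min}(P)^2$ are both at least $1/(4b)$ with probability at least $1-2e^{-K/32}$. Finally,
$$
1-D(\hat A,A)^2\le\|\hat A'A\|_F^2/\sigma_{\min}(A)^2,
$$
and likewise for $P$. This proves (3.2). $\square$

### A.2 The Upper Bound

Put $\varepsilon=\sqrt{p/T}$ and $\zeta_t=\operatorname{vec}\xi_t$. For $w=(u,v)$, write
$$
y_t(w)=x(w)'f_t+q(w)'\zeta_t+u'\eta_tv,
$$
where $x(w)=\lambda(P'v)\otimes(A'u)$ and $q(w)=(R_2'v)\otimes(L_2'u)$. Let
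$$
s(w)=\|x(w)\|+\|q(w)\|+\|u\|\|v\|.
$$

**Lemma 5.** *If $\varepsilon$ is below a small constant, there is an event $\mathcal E\subset\mathcal F$ of probability at least $\Pr(\mathcal F)-Ce^{-p}$ on which, for all $w$ and $\tilde w$,*
$$
|\hat\gamma(w,\tilde w)-x(w)'\hat\Gamma_1x(\tilde w)|\le C\varepsilon\,s(w)s(\tilde w), \tag{A.6}
$$
$$
cs(w)\le\hat s(w)\le Cs(w),\qquad \frac1T\sum_t(u'\eta_tv)^2\le C\|u\|^2\|v\|^2. \tag{A.7}
$$

**Proof.** Condition on a factor path in $\mathcal F$. Consider the series $x'f_t$, $q'\zeta_t$ and $u'\eta_tv$ for unit vectors $x,q,u,v$. Form all their sums of products at lags zero and one, except those of the factor with itself.

After centering, each sum is multilinear in at most four vectors and satisfies (A.1). Indeed, sums that involve $f_t$ are Gaussian with variance at most $CT$, and lag-one noise products are independent once they are split by the parity of $t$. By Lemma 1, all these sample moments lie within $C\varepsilon$ of their conditional means, uniformly, with probability at least $1-Ce^{-p}$.

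The lag-one means vanish, which gives (A.6). The lag-zero moment of $u'\eta_tv$ gives the last bound in (A.7). With $\hat\Gamma_0=T^{-1}\sum_tf_tf_t'$, we also have
$$
\Big|\frac1T\sum_ty_t(w)^2-x(w)'\hat\Gamma_0x(w)-q(w)'\operatorname{Cov}(\zeta_t)q(w)-\operatorname{Var}(u'\eta_tv)\Big|\le C\varepsilon s(w)^2.
$$
On $\mathcal F$, the Cauchy–Schwarz inequality gives $\|x\|/b\le\|\hat\Gamma_1'x\|\le(b\,x'\hat\Gamma_0x)^{1/2}$. Thus $b^{-3}I\preceq\hat\Gamma_0\preceq bI$. Assumption 4 now yields $cs\le\hat s\le Cs$ for small $\varepsilon$. $\square$

Say that a subspace $\mathcal V\subset\mathbb R^{p_2}$ is *$h$-adequate* if it contains the columns of a matrix $H$ with
$$
P'H=I_{r_2},\qquad\|H\|\le h,\qquad\|L_2\|\|R_2'H\|\le h.
$$
For subspaces of $\mathbb R^{p_1}$, replace $P$ by $A$ and exchange $L_2$ and $R_2$. The next two lemmas are deterministic on $\mathcal E$, so they apply to data-dependent inputs. They also hold after transposition.

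**Lemma 6.** *On $\mathcal E$, let $\mathcal V$ be $h$-adequate, with $\varepsilon(1+h/\lambda)$ below a small constant. Then $U=\operatorname{Front}(\mathcal V)$ satisfies*
$$
\|(I-\Pi_U)A\|\le C\varepsilon(h/\lambda+h^2/\lambda^2).
$$

**Proof.** If $A'u=0$, then $x(w)=0$. By Lemma 5, the criterion $\Psi$ is at most $C\varepsilon$ at an orthonormal basis of $\mathcal M(A)$, and hence also at $U$. Applying Lemma 5 again, we obtain
$$
|x(w)'\hat\Gamma_1x(\tilde w)|\le C\varepsilon\,s(w)s(\tilde w)\qquad\text{whenever }U'u=0\text{ and }v,\tilde v\in\mathcal V.
$$
Let $u$ be a unit vector with $U'u=0$, put $a=\|A'u\|$, and let $v$ be the first column of $H$. Then $\|x(w)\|=\lambda a$ and $s(w)\le\lambda a+2h$.

Let $\tilde u$ range over the columns of $A(A'A)^{-1}$, and $\tilde v$ over those of $H$. Then $x(\tilde w)/\lambda$ ranges over the standard basis of $\mathbb R^{r_1r_2}$, and $s(\tilde w)\le\lambda+2bh$. Since $\sigma_{\min}(\hat\Gamma_1)\ge1/b$, it follows that
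$$
a\le C\varepsilon(a+h/\lambda)(1+h/\lambda).
$$
Absorb the term containing $a$ into the left side, and maximize over $u$. $\square$

**Lemma 7.** *On $\mathcal E$, if $\|(I-\Pi_{U_0})A\|\le1/(2b)$, then $\operatorname{Enl}(U_0)$ is $C$-adequate.*

**Proof.** The matrix $T^{-1/2}[Y_1'U_0,\dots,Y_T'U_0]$ is the sum of a matrix of rank at most $r_2+k_2$ and a matrix formed from the $\eta_t$. By (A.7), the second has norm at most $C$. The singular value of index $r_2+k_2+1$ is therefore at most $C$.

It follows that $\hat s(w)\le C$ for unit vectors $u\in\mathcal M(U_0)$ and $v\perp\mathcal M(V_1)$. By (A.7), $\|q(w)\|\le C$ for these vectors. The same argument applies to the pair $V_1,U_1$. Hence
$$
\|L_2'U_0\|\,\|(I-\Pi_{V_1})R_2\|\le C,\qquad
\|(I-\Pi_{U_1})L_2\|\,\|V_1'R_2\|\le C. \tag{A.8}
$$

Put $W=B_2B_2'A(A'B_2B_2'A)^{-1}$, so that $A'W=I$, $L_2'W=0$ and $\|W\|\le b$. We choose a projector $\Pi$ as follows.

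- If $\|(I-\Pi_{V_1})R_2\|\ge\|R_2\|/2$, take $\Pi=\Pi_{U_0}$. The first bound in (A.8) gives $\|R_2\|\|L_2'\Pi W\|\le C$.
- Otherwise $\|V_1'R_2\|\ge\|R_2\|/2$, and we take $\Pi=\Pi_{[U_0,U_1]}$. Since $L_2'\Pi W=-L_2'(I-\Pi)W$, the second bound in (A.8) gives the same conclusion.

In both cases, $\|A'\Pi W-I\|=\|A'(I-\Pi)W\|\le1/2$. Thus $H=\Pi W(A'\Pi W)^{-1}$ has the required properties. $\square$

**Proof of Theorem 2.** Let $S$ be an orthonormal basis of $\mathcal M([P,R_2])$, and take $C_2\ge16(r_2+k_2)$. By (F2), with probability at least $1-2e^{-m_0/32}$,
$$
\|\Omega\|\le3\sqrt p,\qquad\sigma_{\min}(\Omega'S)\ge\sqrt{m_0}/2.
$$
We work on the intersection of this event with $\mathcal E$. Put
$$
W=Q_2Q_2'P(P'Q_2Q_2'P)^{-1},\qquad H=\Omega\Omega'S(S'\Omega\Omega'S)^{-1}S'W.
$$
Then $S'H=S'W$, so $P'H=I$ and $R_2'H=0$. Also $\|H\|\le h:=6b\sqrt{p/m_0}$. Thus $\mathcal M(\Omega)$ is $h$-adequate, and
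$$
\varepsilon h^2/\lambda^2=36b^2m_*/m_0,\qquad\varepsilon h/\lambda\le6b\sqrt{m_*/m_0}.
$$
For large $C_2$, Lemma 6 gives $\|(I-\Pi_{\hat A_0})A\|\le1/(2b)$.

By Lemma 7, $\operatorname{Enl}(\hat A_0)$ is $C$-adequate. Since $\lambda\ge1$, Lemma 6 gives $\|(I-\Pi_{\hat P})P\|\le C\varepsilon/\lambda$, which is at most $1/(2b)$ for large $C_2$. One more application of Lemmas 7 and 6 gives $\|(I-\Pi_{\hat A})A\|\le C\varepsilon/\lambda$. Finally, $D(\hat A,A)\le b\|(I-\Pi_{\hat A})A\|$, and likewise for $P$. $\square$

### A.3 Consequences

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $m_0$ a sufficiently large multiple of $\max(m_*,1)$. This is permitted because $m_*=o(p)$.

For the lower bound, use the Gaussian design with factors (3.1), any fixed $L_2$ and $R_2$, and i.i.d. standard normal $\xi_t$. The factor entries have variance $1/3$ and lag-one autocovariance $1/6$, so Assumption 3 holds for large $T$. By (F2), the loadings satisfy Assumption 2 with probability tending to one. A procedure as in the definition of $\mathfrak m$ therefore succeeds in this design with probability at least $3/4-o(1)$.

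If $m_*$ exceeds a large constant, Theorem 1 with $\ell=1$ and $K=c_1m_*$ forces $C_1(\mathfrak m+1)>c_1m_*$. Otherwise it is enough to note that $\mathfrak m\ge1$, since a report that is independent of the loadings has $D\to1$ in probability. $\square$

**Proof of Proposition 1.** Use the Gaussian design with factors (3.1) and i.i.d. $N(0,1)$ variables $\xi_t$. Let $L_2$ and $R_2$ be independent and uniform on the sphere of radius $p^{(1-\delta_2)/2}$.

The run from each candidate is a procedure with at most $2(s_0+1)$ projections, and the algorithm reports the result of one of these $\ell$ runs. Take $K=c_1m_*$, so that $K\to\infty$ and $K/p\to0$. By Theorem 1, the event in (3.2) has probability tending to one.

The algorithm, including its selection rule, is equivariant in law under $Y_t\mapsto O_1Y_tO_2'$ for orthogonal $O_1$ and $O_2$. The conditional probability of the event given the loadings therefore depends only on
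$$
\vartheta=\big(\|A\|,\ \|P\|,\ \cos\angle(A,L_2),\ \cos\angle(P,R_2)\big).
$$
In probability, $\vartheta$ tends to $(1,1,0,0)$ and the conditional probability tends to one. Hence there are nonrandom values $\vartheta_p\to(1,1,0,0)$ along which the conditional probability tends to one.

Realize $\vartheta_p$ with $A$ and $P$ proportional to $(1,\dots,1)'$. Take $L_2$ and $R_2$ in the plane spanned by this vector and an orthogonal unit vector with entries $O(p^{-1/2})$. The resulting series is Gaussian and geometrically mixing, and its entries have bounded variances. Its loadings have strengths $\delta_1$ and $\delta_2$, the normalized factor loadings have entries $p^{-1/2}$, and they are asymptotically orthogonal to the noise loadings. Thus Assumptions 1–5 of Gao and Tsay (2023) hold. $\square$
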